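# Asymptotically optimal CFL constants of explicit TVD Runge–Kutta methods of control order three and four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explicit total variation diminishing Runge–Kutta (TVD-RK) methods are studied as time discretizations of optimal control problems, such as those governed by a semi-discrete scalar conservation law. Accuracy is measured by Hager's order conditions, which apply to smooth problems when the weights are positive and each stage carries its own control. Hajian, Hintermüller and Ulbrich proved that a TVD-RK method has a stable discrete adjoint whenever its Euler steps do, but the methods they examined have only order two in this sense. We prove that, as $s\to\infty$, the optimal CFL constant with at most $s$ stages is $s-3(s/2)^{2/3}+O(s^{1/3})$ for order three and $s-(5\cdot6^{-3/5}+o(1))s^{4/5}$ for order four. The smallest possible numbers of stages are four and five, respectively, and a five-stage fourth-order method with CFL constant one is given.

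## 1 Introduction

Consider a control problem of the form

$$\min\ \int_{\mathbb R}G(y(x,T))\,dx+\mathcal R(u)\quad\text{subject to}\quad y_t+f(y)_x=u,\quad y(\cdot,0)=u_0,$$

where $\mathcal R$ is a control cost and the initial datum may be a control as well. If the problem is discretized before it is optimized, the choice of a Runge–Kutta method for the state also fixes the scheme for the adjoint. Both schemes should be stable, the pair should be accurate, and the time-step should be large.

Hajian, Hintermüller and Ulbrich [HHU17] examined these requirements for TVD-RK methods, also called strong stability preserving (SSP) methods, with the initial datum as control. Their Theorem 4.4 shows that the adjoint inherits the stability of its Euler steps. Their Proposition 4.3 and Section 4.2 suggest that accuracy is the obstacle: stage-wise SSP for state and adjoint gives order one, and the methods with two, three and five stages considered there are assigned order two.

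We determine how far order and time-step can be raised in the whole class of explicit TVD-RK methods with positive weights. We use the order conditions of Hager [Hag00], which are also the criterion in [HHU17, Section 4.2.3], and speak of the *control order*. They are stronger than the classical conditions and are needed when the control depends on time and is discretized stage by stage; see Remark 2.2. Section 2 recalls them and states the main result, Theorem 2.3. Section 3 contains the constructions and Section 4 the matching bounds. The individual results are as follows.

- Proposition 3.1: After a rescaling, the discrete adjoint is SSP in every stage, with the CFL constant of the state scheme.
- Theorem 3.2: Control order three requires exactly four stages and control order four exactly five. Five stages allow the CFL constant one.
- Theorems 3.5 and 4.3: For control order three, the optimal CFL constant is $s-3(s/2)^{2/3}+O(s^{1/3})$.
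- Theorems 3.5 and 4.5: For control order four, it is $s-(5\cdot6^{-3/5}+o(1))s^{4/5}$.

TVD-RK methods go back to Shu and Osher [SO88]. The optimal CFL constants for the classical orders one and two are $s$ and $s-1$, and order five is impossible [Kra91, SR02, RS02]. Up to order two, classical order and control order coincide, so three and four are the only control orders left to consider. For classical order three, Ketcheson [Ket08] attained the optimal value $s-\sqrt s$ when $s\ge4$ is a square. Methods of *effective* order four whose CFL constant per stage tends to one were found in [HMKV13]. Our bounds show that a loss of order $\sqrt s$ cannot be achieved under Hager's conditions.

On the control side, Hager's conditions were derived from the theory of symplectic partitioned methods in [BL06]; see also [SS16]. The restriction of third-order SSP methods to adjoint order two is discussed further in [HS17, FL21]. We know of no earlier determination of the optimal CFL constant at control order three or four.

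Our proofs read the coefficients of a TVD-RK method as a Markov chain. Yu, Zhu and Weng [YZW26] used a representation of this kind to find optimal SSP coefficients of implicit methods of classical order two and three, and Barad [Bar26] used it to study rounding errors. The moment conditions for the stability polynomial are those underlying [Kra86]. The fourth-order bound uses an exchange of path segments in the spirit of [KM59], and its key estimate is modelled on Pearson's inequality between skewness and kurtosis.

## 2 Optimal control and its time discretization

### 2.1 TVD-RK methods

After discretization in space, the state equation reads $\dot y=F(y,u)$. An explicit $s$-stage method $(A,b)$ with time-step $k$ and stage controls $u_j$ is

$$Y_i=y^n+k\sum_{j<i}a_{ij}F(Y_j,u_j),\quad i=1,\dots,s+1,\qquad y^{n+1}=Y_{s+1},$$

where $a_{s+1,j}:=b_j$. Throughout, $b_j>0$ and $\sum_jb_j=1$. We call it a *TVD-RK method with CFL constant* $r>0$ if it can be written as

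$$Y_i=\sum_{j=0}^{i-1}P_{ij}Z_j,\qquad Z_0=y^n,\qquad Z_j=Y_j+\frac krF(Y_j,u_j),\tag{1}$$

with $P_{ij}\ge0$ and $\sum_jP_{ij}=1$. If the Euler steps $Y_j\mapsto Z_j$ do not increase a given seminorm, then no stage exceeds $y^n$ in that seminorm.

Form (1) exists if and only if there is a non-negative Shu–Osher form with $\alpha_{ij}\ge r\beta_{ij}$, as used in [HHU17]. Indeed, (1) is such a form. Conversely, write $\alpha Y_j+k\beta F(Y_j,u_j)=(\alpha-r\beta)Y_j+r\beta Z_j$ and substitute recursively for $Y_j$. In particular, a method with CFL constant $r$ also has every smaller one. Comparing coefficients gives

$$P_{ij}=ra_{ij}-r\sum_{j<l<i}P_{il}a_{lj}\quad(j\ge1),\qquad P_{i0}=1-\sum_{j\ge1}P_{ij}.\tag{2}$$

### 2.2 Order conditions

Let $c_i=\sum_ja_{ij}$ and $d_j=\sum_ib_ia_{ij}$, with all indices between $1$ and $s$. The method has *control order* $q$ if it satisfies the conditions of [Hag00, Table 1] up to order $q$. For order two the condition is $\sum d_i=\frac12$. For order three one adds

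$$\sum c_id_i=\tfrac16,\qquad\sum b_ic_i^2=\tfrac13,\qquad\sum d_i^2/b_i=\tfrac13.$$

For order four one adds

$$\sum b_ic_i^3=\tfrac14,\quad\sum b_ic_ia_{ij}c_j=\tfrac18,\quad\sum d_ic_i^2=\tfrac1{12},\quad\sum d_ia_{ij}c_j=\tfrac1{24},$$

$$\sum\frac{c_id_i^2}{b_i}=\tfrac1{12},\quad\sum\frac{d_i^3}{b_i^2}=\tfrac14,\quad\sum\frac{b_ic_ia_{ij}d_j}{b_j}=\tfrac5{24},\quad\sum\frac{d_ia_{ij}d_j}{b_j}=\tfrac18.$$

These include the classical order conditions. They describe the time error for smooth problems on a fixed spatial mesh. They simplify under Butcher's assumption

$$d_j=b_j(1-c_j),\qquad j=1,\dots,s.\tag{D}$$

The sufficiency part of the next lemma is the mechanism behind [Hag00, Proposition 6.1].

**Lemma 2.1.** *Control order three is equivalent to (D) together with $b^\top Ac=\frac16$. Control order four is equivalent to control order three together with $\sum b_ic_i^3=\frac14$ and $b^\top A^2c=\frac1{24}$.*

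*Proof.* Control order three implies

$$\sum b_i(d_i/b_i+c_i-1)^2=\tfrac13+\tfrac13+1+\tfrac13-1-1=0,$$

and hence (D). Conversely, summing (D) gives $\sum b_ic_i=\sum d_i=\frac12$. It also yields

$$b^\top Ac=\tfrac12-\sum b_ic_i^2,\qquad b^\top A^2c=b^\top Ac-\sum b_ic_ia_{ij}c_j.\tag{3}$$

All remaining conditions follow on substituting $d_i=b_i(1-c_i)$. □

**Remark 2.2** (control of the initial datum only). If only $u_0$ is controlled, the adjoint at the grid times is obtained by transposing the derivative of the Runge–Kutta map. For smooth problems it then has the classical order [San06]. Accordingly, the quantity called $A$ before [HHU17, Theorem 4.6] equals, in the notation used there, $\frac12-\frac12\beta_{10}+\psi(\beta_{10}-\psi)\beta_{32}=\frac16$ rather than $\frac13$. The three-stage barrier stated there does hold for the control order, as Theorem 3.2 shows. The methods constructed below serve both kinds of problem, whereas our upper bounds concern the control order only.

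Let $C_q(s)$ be the supremum of the CFL constants of explicit TVD-RK methods with positive weights, at most $s$ stages and control order $q$. Put $C_q(s)=0$ if there is no such method.

**Theorem 2.3.** *As $s\to\infty$,*

$$C_3(s)=s-3\left(\frac s2\right)^{2/3}+O(s^{1/3}),\qquad C_4(s)=s-\left(\frac5{6^{3/5}}+o(1)\right)s^{4/5}.$$

*Moreover, $C_3(s)>0$ if and only if $s\ge4$, $C_4(s)>0$ if and only if $s\ge5$, and $C_4(5)\ge1$.*

## 3 Strong stability preserving methods of high control order

To (1) we attach the Markov chain that starts at $s+1$, moves from $i$ to $j$ with probability $P_{ij}$, and stops at $0$. The visited nodes, read in *increasing* order, form a random path $\omega$ from $0$ to $s+1$. The nodes $1,\dots,s$ are called stages, and $N$ is the number of stages on $\omega$. Induction in (1) shows that, for stages $j<i$,

$$\pi_j:=\mathbb P(j\in\omega)=rb_j,\qquad\mathbb P(j\in\omega\mid i\in\omega)=ra_{ij}.\tag{4}$$

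In particular $A\ge0$ and $\mathbb EN=r$. Put $\pi_0=\pi_{s+1}=1$. The edge $e=(j,i)$ belongs to $\omega$ with probability $w_e=\pi_iP_{ij}$, and edges with $w_e=0$ are discarded. We have

$$\mathbb P(\omega)=\prod_{e\in\omega}w_e\Big/\prod_{j\in\omega}\pi_j.\tag{5}$$

Thus the path is Markov in both directions.

Given $j\in\omega$, the expected number of stages before $j$ is $rc_j$, and the expected number after $j$ is $rd_j/b_j$. Therefore

$$\text{(D)}\iff\mathbb E[N\mid j\in\omega]=r+1\quad\text{for every stage }j.\tag{6}$$

Finally, for $F=(rz/k)y$ one step multiplies $y^n$ by $\mathbb E(1+z)^N$.

### 3.1 Stability of the discrete adjoint

Let $H_j=I+\frac krF_y(Y_j,u_j)^\top$. Transposing the linearization of (1) gives the discrete adjoint

$$\lambda_{s+1}=p^{n+1},\qquad\lambda_j=H_j\sum_{i>j}P_{ij}\lambda_i,\qquad p^n=\sum_{i>0}P_{i0}\lambda_i.$$

As in Hager's transformed adjoint system, we divide the multipliers by the weights.

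**Proposition 3.1.** *In the variables $\lambda_j/\pi_j$, the discrete adjoint has the form (1), with the stages reversed and the same $r$. If no $H_j$ increases the seminorm $\|\cdot\|$, then $\|\lambda_j/\pi_j\|\le\|p^{n+1}\|$ for all $j$, and $\|p^n\|\le\|p^{n+1}\|$.*

*Proof.* In these variables $P_{ij}$ is replaced by $w_{(j,i)}/\pi_j$. These numbers are non-negative, and their sum over $i$ is one because a path through $j$ leaves it along exactly one edge. The bounds follow by downward induction. □

The last bound is [HHU17, Theorem 4.4]. The first-order restriction in [HHU17, Proposition 4.3] concerns the unscaled multipliers and disappears after rescaling. For the Engquist–Osher flux with mesh size $h$ and an additive control, the hypothesis holds for the total variation if $\frac kr\sup|f'|\le\frac h2$ on the range of the stages [HHU17, Section 3.3].

### 3.2 Methods with few stages

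**Theorem 3.2.** *The smallest number of stages of a TVD-RK method is four for control order three and five for control order four. There is a five-stage method of control order four with CFL constant one.*

*Proof.* Order $q$ needs at least $q$ stages. Suppose that $s=3$ and the control order is three. Since $d_3=0$, condition (D) gives $c_3=1$. Hence $b_2c_2(1-c_2)=\frac16$, so $b_2\ge\frac23$. Moreover $b_3=\frac12-b_2c_2$ and $b_3a_{32}=b_2(1-c_2)$. Thus $b_3a_{31}=\frac12-b_2<0$, contradicting (4). A four-stage TVD-RK method of classical order four does not exist [GS98].

For existence we specify $b$, $c$ and $m_{ij}=b_ia_{ij}$. The row sums of $(m_{ij})$ must be $b_ic_i$, and (D) says that its column sums are $b_j(1-c_j)$. Let $z_i=c_i-\frac12$, and suppose that the quadrature rule $(b,c)$ is symmetric about $\frac12$. By Lemma 2.1 and (3), control order three then reduces to $\sum b_iz_i^2=\frac1{12}$. Control order four requires in addition only $\sum m_{ij}z_iz_j=0$.

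For four stages take $c=(0,\frac25,\frac35,1)$, $144\,b=(22,50,50,22)$ and

$$144\,(m_{ij})=\begin{pmatrix}0&&&\\20&0&&\\1&29&0&\\1&1&20&0\end{pmatrix}.$$

The row and column sums are as required, and $144\sum b_iz_i^2=11+1$. All entries below the diagonal are positive, so (2) is non-negative for small $r>0$.

For five stages take $c=(0,\frac8{17},\frac12,\frac9{17},1)$, $10368\,b=(1720,2312,2304,2312,1720)$ and

$$10368\,(m_{ij})=\begin{pmatrix}0&&&&\\1088&0&&&\\370&782&0&&\\153&289&782&0&\\109&153&370&1088&0\end{pmatrix}.$$

Again the row and column sums are as required. Furthermore,

$$10368\sum b_iz_i^2=860+4=\tfrac{10368}{12},\qquad10368\sum m_{ij}z_iz_j=32-\tfrac92-\tfrac14-\tfrac{109}4=0.$$

For $r=1$, recursion (2) gives the positive values in Table 1. □

Table 1: The numbers $10368\,\pi_iP_{ij}$ for the five-stage method. Entries with a decimal point are rounded.

| $i\backslash j$ | 0 | 1 | 2 | 3 | 4 | 5 |
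|---|---|---|---|---|---|---|
| 1 | 1720 | | | | | |
| 2 | 1224 | 1088 | | | | |
| 3 | 1520 | 2 | 782 | | | |
| 4 | 1490.1 | 16.3 | 23.6 | 782 | | |
| 5 | 584.7 | 29.0 | 16.3 | 2 | 1088 | |
| 6 | 3829.2 | 584.7 | 1490.1 | 1520 | 1224 | 1720 |

**Remark 3.3.** The ten-stage fourth-order method of [Ket08], with CFL constant six, satisfies (D) and so has control order four. Its weights are all $\frac1{10}$, and $c_j+d_j/b_j=\frac46+\frac5{15}=1$ for every $j$. The third-order methods of [Ket08] violate (D), since $c_s\ne1$.

### 3.3 Methods with many stages

A *block* is an explicit array $(A,b)$ with $b>0$ and *length* $r=\sum b_j$ such that $(A/r,b/r)$ has CFL constant $r$ and satisfies (D). It advances time by $r\tau$ using Euler steps of size $\tau$. For a block, (D) reads $\sum_ib_ia_{ij}=b_j(r-c_j)$.

Multiplying a block by $\lambda\in(0,1]$ gives a block. Performing two blocks of lengths $r_1,r_2$ in succession gives a block of length $r_1+r_2$. Indeed, in the first block both sides of (D) increase by $b_jr_2$, and in the second both are unchanged.

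By (D), the logarithm of the stability polynomial of a block has the form

$$rz+\tfrac16\varphi_3z^3+\tfrac1{24}\varphi_4z^4+O(z^5).$$

The triple $(r,\varphi_3,\varphi_4)$ is additive under concatenation and scales with $(\lambda,\lambda^3,\lambda^4)$. By Lemma 2.1, the normalized method has control order three if $\varphi_3=0$. It has control order four if also $\varphi_4=0$ and the block is *symmetric*, meaning that its quadrature rule is symmetric about $r/2$.

Let $\Phi$ denote an Euler step of size $\tau$. Our first block is the optimal second-order method [Kra91, SR02],

$$\mathsf H_m:\quad y\mapsto\tfrac1my+(1-\tfrac1m)\Phi^my,\qquad m\ge2.$$

The second couples two runs of Euler steps, as the method in Remark 3.3 does, but at many places. For integers $n\ge1$ and $\ell\ge4n+2$, let $\theta\in(0,\frac12]$ be the smaller root of

$$\ell\theta(1-\theta)=n+\theta,\tag{7}$$

and put $\alpha=(1-\theta)/(n+1)$ and $\beta=\theta/n$. With $U_i=\Phi^{i\ell}y$ for $0\le i\le n$, define

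$$V_i=\Phi^\ell\Big(\frac{i-1}iV_{i-1}+\frac{\alpha U_{i-1}+\beta U_i}{i(\alpha+\beta)}\Big),\quad1\le i\le n,$$

$$\mathsf L_{n,\ell}:\quad y\mapsto\alpha U_n+n(\alpha+\beta)V_n.$$

**Lemma 3.4.** *$\mathsf H_m$ and $\mathsf L_{n,\ell}$ are symmetric blocks with $m$ and $2n\ell$ stages. Their triples $(r,\varphi_3,\varphi_4)$ are, respectively,*

$$\big(m-1,\ -(m-1)^2,\ (m-1)^2(m+1)\big)\quad\text{and}\quad\big(r,\ r(\zeta-1),\ r(\ell^2-6r-6\zeta+5)\big),$$

*where in the second triple $r=\ell(n+\theta)$ and $\zeta=\ell(1-2\theta)=\sqrt{\ell^2-4r}$.*

*Proof.* For $\mathsf H_m$ we have $b_j=1-1/m$ and $a_{ij}=1$ for $j<i$. This gives (D) and symmetry.

Each run of $\mathsf L_{n,\ell}$ consists of $n$ groups of $\ell$ stages. For $0\le i\le n$ there is a path of probability $\alpha$ through the first $i$ groups of the first run and the last $n-i$ groups of the second. For $1\le i\le n$ there is a path of probability $\beta$ through the first $i$ and the last $n-i+1$ groups, respectively. So $N=\ell(n+1)$ with probability $\theta$, and $N=\ell n$ otherwise.

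Every stage lies on equally many paths of the two kinds, and (7) gives $\beta/(\alpha+\beta)=\theta+1/\ell$. Hence $\mathbb E[N\mid j\in\omega]=\ell n+\ell\theta+1=r+1$, which is (6).

Group $i$ of the first run has weights $(n-i+1)(\alpha+\beta)$ and abscissae $(i-1)\ell+l$, $0\le l<\ell$. Group $i$ of the second has weights $i(\alpha+\beta)$ and the same abscissae shifted by $\ell\theta+1$. This proves symmetry.

Finally, expand $\log\mathbb E(1+z)^N$ in terms of the cumulants $\kappa_j$ of $N$. Since $\kappa_1=\kappa_2=r$, we get $\varphi_3=\kappa_3-r$ and $\varphi_4=\kappa_4-6\kappa_3+5r$. A two-point law with variance $r$, gap $\ell$ and upper probability $\theta$ has $\kappa_3=r\ell(1-2\theta)$ and $\kappa_4=r(\ell^2-6r)$. This covers $\mathsf L_{n,\ell}$, and also $\mathsf H_m$ with $\ell=m$ and $\theta=1-1/m$. □

**Example 3.1.** The block $\mathsf L_{1,6}$ is $y\mapsto\frac13\Phi^6y+\frac23\Phi^6(\frac12y+\frac12\Phi^6y)$, with $r=\varphi_3=8$. Appending two copies of $\mathsf H_3$ gives an 18-stage method of control order three with CFL constant 12.

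**Theorem 3.5.** *As $s\to\infty$,*

$$C_3(s)\ge s-3(s/2)^{2/3}-O(s^{1/3}),\qquad C_4(s)\ge s-(5\cdot6^{-3/5}+o(1))s^{4/5}.$$

*Proof.* For order three put $m=\lceil(4s)^{1/3}\rceil$, $\ell=\lceil\sqrt{sm}\,\rceil$ and $K=\lfloor(s-2\ell)/m\rfloor$. Concatenate $K$ copies of $\mathsf H_m$ with $\lambda\mathsf L_{1,\ell}$. By (7), $\ell\theta\le3$. So $\mathsf L_{1,\ell}$ has length $\ell+O(1)$, and $\ell(\ell-7)\le\varphi_3(\mathsf L_{1,\ell})=\ell^2+O(\ell)$. Also

$$K(m-1)^2\le\ell^2-2\ell m,\qquad K(m-1)^2=\ell^2\big(1-O(s^{-1/3})\big).$$

For large $s$, the total $\varphi_3$ therefore vanishes for some $\lambda\le1$ with $\lambda=1-O(s^{-1/3})$. The resulting length is

$$K(m-1)+\lambda\ell+O(1)=s-\ell-\frac sm+O(s^{1/3})=s-3(s/2)^{2/3}+O(s^{1/3}).$$

For order four put $\delta_1=2\cdot6^{-3/5}s^{4/5}$ and $\delta_2=3\cdot6^{-3/5}s^{4/5}$, so that $s^2/\delta_1=\sqrt2\,\delta_2^{3/2}$. Fix $\varepsilon\in(0,1)$ and let

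$$\ell=\lceil\sqrt{6\delta_2}\,\rceil,\quad n=\lceil\ell/6+s^{1/4}\rceil,\quad m=\lceil(1-\varepsilon)s/\delta_1\rceil,\quad m'=\lceil\sqrt s\,\rceil,$$

and $K=\lfloor(s-2n\ell-2m')/(2m)\rfloor$. Concatenate

$$\mu\mathsf H_{m'},\quad K\text{ copies of }\mathsf H_m,\quad\lambda\mathsf L_{n,\ell},\quad K\text{ copies of }\mathsf H_m,\quad\mu\mathsf H_{m'}.$$

For $\lambda,\mu\in(0,1]$ this is a symmetric block with at most $s$ stages. The length of $\mathsf L_{n,\ell}$ is $\ell^2/6+\ell s^{1/4}+O(\ell)\sim\delta_2$. By Lemma 3.4,

$$\varphi_3(\mathsf L_{n,\ell})\sim\sqrt2\,\delta_2^{3/2},\qquad\varphi_4(\mathsf L_{n,\ell})\sim-6\delta_2\ell s^{1/4},$$

and the latter has magnitude of order $s^{29/20}$. The equation $\varphi_3=0$ reads

$$\lambda^3\varphi_3(\mathsf L_{n,\ell})=2K(m-1)^2+2\mu^3(m'-1)^2.$$

It defines a continuous function $\lambda(\mu)$, and $\lambda^3\to1-\varepsilon$ uniformly for $\mu\in[0,1]$. With this choice,

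$$\varphi_4=\lambda^4\varphi_4(\mathsf L_{n,\ell})+O(s^{7/5})+(2+o(1))\mu^4s^{3/2}.$$

For large $s$ this continuous function is negative at $\mu=0$ and positive at $\mu=1$. So it vanishes at some $\mu\in(0,1)$. The length of the corresponding block is

$$s-2\delta_2-\frac{\delta_1}{1-\varepsilon}+(1-\varepsilon)^{1/3}\delta_2+o(s^{4/5}).$$

Since $\varepsilon$ is arbitrary, the claim follows. □

## 4 Upper bounds for the CFL constant

Consider any TVD-RK method with exactly $s$ stages, CFL constant $r$ and control order at least three. We bound the loss $\delta:=s-r$ from below.

### 4.1 Consequences of the order conditions

Put $x_j=rc_j$ for the stages, $x_0=-1$ and $x_{s+1}=r+1$. By (D) and $A\ge0$, every stage has $0\le x_j\le r$. So its *stage interval* $[x_j,x_j+1)$ lies in $\Omega:=[0,r+1)$. Define

$$\nu=\sum_{j=1}^s\mathbf 1_{[x_j,x_j+1)},\qquad\rho=\sum_{j=1}^s\pi_j\mathbf 1_{[x_j,x_j+1)}.$$

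Integrals without a domain are taken over $\Omega$. Then

$$\rho\le\nu,\qquad\int(\nu-1)=\delta-1,\qquad\int(1-\rho)=1.\tag{8}$$

An edge $e=(j,i)$ leads from $t_e=x_j+1$ to $t'_e=x_i$. Its *jump* is $\eta_e=t'_e-t_e$. Let $I_e=[\min(t_e,t'_e),\max(t_e,t'_e))$ and

$$\mu_q=\sum_{e:\,\eta_e\ne0}w_e|\eta_e|\eta_e^q\,\mathbf 1_{I_e},\qquad B=\bigcup_{e:\,\eta_e<0}I_e.$$

**Lemma 4.1.**

*(a) At each stage, $\sum w_e\eta_e$ vanishes both over the incoming and over the outgoing edges.*

*(b) On $\Omega$ we have $\mu_0=1$ and $\mu_{-1}=1-\rho$.*

*(c) For every interval $J\subset\Omega$ we have $|\int_J(1-\rho)|\le1$.*

*(d) We have $\nu\ge1$ on $\Omega$ and $\nu\ge2$ on $B$.*

*Proof.* (a) Count the stages before $i$ by conditioning on the incoming edge. This gives $x_i=\sum_jP_{ij}(x_j+1)$. Count the stages after $j$ in the same way and use (6). This gives $r-x_j=\sum_i(w_{(j,i)}/\pi_j)(r+1-x_i)$.

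(b) The jumps along a path add up to $r+1-N$, so $\sum_ew_e\eta_e=1$. By (a), every function $\Psi$ therefore satisfies

$$\sum_ew_e\eta_e\Psi(t_e)=\Psi(0),\qquad\sum_ew_e\eta_e\Psi(t'_e)=\Psi(r+1).\tag{9}$$

Subtracting these identities for $\Psi=\mathbf 1_{(t,\infty)}$ gives $\mu_0(t)=1$. Next, the jumps and stage intervals of a path lead from $0$ to $r+1$. Thus, on $\Omega$,

$$\sum_{\text{stages }j\in\omega}\mathbf 1_{[x_j,x_j+1)}+\sum_{e\in\omega}\operatorname{sign}(\eta_e)\mathbf 1_{I_e}=1.$$

Taking expectations gives $\rho+\mu_{-1}=1$.

(c) By (b), $\int_0^t(1-\rho)=\sum_ew_e\big(\min(t'_e,t)-\min(t_e,t)\big)$. By concavity, the bracket lies between $\eta_e\mathbf 1_{t'_e<t}$ and $\eta_e\mathbf 1_{t_e<t}$. By (9), the sum lies in $[0,1]$.

(d) By (a), each stage has an outgoing edge with $\eta_e\le0$. Following such edges from $i$ to $s+1$ shows that the intervals of the stages $l\ge i$ cover $[x_i,r+1)$. In the same way, incoming edges show that those of the stages $l\le j$ cover $[0,x_j+1)$. As $x_1=0$, we get $\nu\ge1$. An edge with negative jump joins two stages $j<i$, and $I_e=[x_i,x_j+1)$ is covered by both of these disjoint families. □

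Outside $B$ only positive jumps contribute to $\mu_q$. So (b) and the Cauchy–Schwarz inequality give

$$|Z|^2\le\int_Z\mu_1\cdot\int_Z(1-\rho)\qquad\text{for measurable }Z\subset\Omega\setminus B.\tag{10}$$

Since $\mu_0=1$, we also have

$$\mu_1^2\le\mu_2,\qquad\mu_1\ge-|J|\quad\text{on each component }J\text{ of }B.\tag{11}$$

**Lemma 4.2.** *We have $\int\mu_1=2r+1$. If the control order is four, then $Q:=\sum_{e\in\omega}\eta_e^2$ satisfies*

$$3\operatorname{Var}Q\le2\int\mu_2,\qquad\mathbb EQ^2\le3s^2.$$

*Proof.* Let $M=\sum_{e\in\omega}\eta_e=r+1-N$. Expand a power of $M$ into products over distinct edges, ordered along the path. Consider the products with at least two edges in which the first edge has exponent one. Conditioned on the rest of the path from the stage that this edge enters, its jump has mean zero, by Lemma 4.1(a) and (5). So these products contribute nothing to the expectation. The same holds if the last edge has exponent one. Consequently,

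$$\mathbb EM^2=\mathbb EQ=r+1,\qquad\mathbb EM^3=\int\mu_1,\qquad\mathbb EM^4=3\,\mathbb EQ^2-2\int\mu_2.$$

Order $q$ implies $\mathbb E(1+z)^N=e^{rz}+O(z^{q+1})$. So the first $q$ moments of $N$ are those of a Poisson variable with mean $r$. This gives $\mathbb EM^3=2r+1$ and, for $q=4$, $\mathbb EM^4=3r^2+3r+1\le3(r+1)^2$. The variance bound follows. Finally, $\int\mu_2\le\mathbb EQ^2$ gives $\mathbb EQ^2\le\mathbb EM^4$, and $r+1\le s$ by (8) and Lemma 4.1(d). □

By (10), a small loss makes $\mu_1$ large outside $B$. By Lemma 4.2, this must be compensated by long negative jumps. These in turn cost stages, by Lemma 4.1(d). Both bounds below quantify this conflict.

### 4.2 Third-order methods

**Theorem 4.3.** *Every $s$-stage TVD-RK method of control order three satisfies*

$$s^2\le\tfrac4{27}\delta^3+6s\delta.$$

*In particular, $\delta\ge\delta_0-6\delta_0^2/s$ with $\delta_0=3(s/2)^{2/3}$.*

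*Proof.* For each component $J$ of $B$ put $e_J=\int_J(\nu-1)\ge|J|$. Let

$$\sigma_1=\sum_J\min(1,e_J),\qquad\sigma_2=\sum_J(e_J-1)_+.$$

Then $\sigma_1+\sigma_2\le\delta-1$ and $\sum_Je_J^2\le\sigma_1+2\sigma_2+\sigma_2^2$. Take $Z=\Omega\setminus B$. Lemma 4.2 and (11) give

$$\int_Z\mu_1\le2r+1+\sum_J|J|^2\le2s+\sigma_2^2.$$

From (8) and Lemma 4.1(c) we obtain

$$\int_Z(1-\rho)=1+\sum_J\int_J(\rho-1)\le1+\sigma_1.$$

Since $|Z|\ge(s-2\delta)_+$ and $(1+\sigma_1)+\sigma_2\le\delta$, inequality (10) yields

$$s^2-4s\delta\le(1+\sigma_1)(2s+\sigma_2^2)\le2s\delta+\tfrac4{27}\delta^3.$$

If $\delta\le\delta_0$, division by $s^2$ gives $1\le(\delta/\delta_0)^3+6\delta/s\le\delta/\delta_0+6\delta_0/s$. □

### 4.3 Fourth-order methods

At order four, the variance bound in Lemma 4.2 restricts long jumps. The next lemma expresses this restriction in terms of a set $U$ on which two paths can run side by side. Its proof is given in Appendix A.

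**Lemma 4.4.** *Consider a sequence of TVD-RK methods of control order four with $s\to\infty$ and $\delta=O(\Delta)$, where $\Delta=s^{4/5}$. There are sets $U\subset\Omega$, functions $\psi:\Omega\to[0,1]$ equal to one on $U$, and numbers $v\ge0$ with the following properties. The set $\{\psi>0\}$ consists of $o(\Delta)$ intervals and has measure $|U|+o(\Delta)$. Moreover,*

$$\int_U(\nu-1)\ge|U|-o(\Delta),\tag{12}$$

$$v+\int(1-\psi^2)\mu_2\le2|U|^2+o(\Delta^2),\tag{13}$$

$$\Big|\int\psi^2\mu_1\Big|\le(|U|\,v)^{1/2}+o(\Delta^{3/2}).\tag{14}$$

**Theorem 4.5.** *Along every sequence of TVD-RK methods of control order four with $s\to\infty$,*

$$\liminf\frac{\delta}{s^{4/5}}\ge5\cdot6^{-3/5}.$$

*Proof.* We may assume $\delta=O(\Delta)$. Let $W$ be the union of $\{\psi>0\}$ and the components of $B$ longer than $s^{1/5}$. Since $|B|\le\delta$, the set $W$ consists of $o(\Delta)$ intervals. By (12) and Lemma 4.1(d),

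$$\int_W(\nu-1)\ge|W|-o(\Delta).\tag{15}$$

In particular $|W|=O(\Delta)$. Using (11), (14), the Cauchy–Schwarz inequality and then (13), we obtain

$$\begin{aligned}\Big|\int_W\mu_1\Big|&\le(|U|\,v)^{1/2}+\Big(|W\setminus U|\int(1-\psi^2)\mu_2\Big)^{1/2}+o(\Delta^{3/2})\\&\le|W|^{1/2}\Big(v+\int(1-\psi^2)\mu_2\Big)^{1/2}+o(\Delta^{3/2})\\&\le\sqrt2\,|W|^{3/2}+o(\Delta^{3/2}).\end{aligned}$$

Take $Z=\Omega\setminus(W\cup B)$, so that $|Z|=s-O(\Delta)$. On $B\setminus W$ we have $\mu_1\ge-s^{1/5}$ by (11). Both $\delta s^{1/5}$ and $2r+1$ are $o(\Delta^{3/2})$, so Lemma 4.2 gives

$$\int_Z\mu_1\le\sqrt2\,|W|^{3/2}+o(\Delta^{3/2}).$$

By (8), Lemma 4.1(c) and (15),

$$\int_Z(1-\rho)=1+\int_W(\rho-1)+\int_{B\setminus W}(\rho-1)\le o(\Delta)+\int_{\Omega\setminus W}(\nu-1)\le\delta-|W|+o(\Delta).$$

Insert these bounds into (10), and note that $\Delta^{5/2}=s^2$. This gives

$$(1-o(1))s^2\le\sqrt2\,|W|^{3/2}(\delta-|W|)\le6^{3/2}(\delta/5)^{5/2},$$

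where the maximum is attained at $|W|=3\delta/5$. □

The upper bounds for $r$ in Theorems 4.3 and 4.5 extend to methods with *at most* $s$ stages. Indeed, $r\le s$, and the functions $s-\delta_0+6\delta_0^2/s$ and $s-\gamma s^{4/5}$, for fixed $\gamma$, are eventually increasing and unbounded. Together with Theorems 3.2 and 3.5, this proves Theorem 2.3.

## 5 Conclusion

Explicit TVD-RK methods can satisfy Hager's conditions up to order four, while the state and the rescaled adjoint are SSP in every stage. As the number of stages grows, their time-step per stage approaches that of the forward Euler method. The unavoidable loss in the CFL constant is asymptotic to $3(s/2)^{2/3}$ at control order three and to $5\cdot6^{-3/5}s^{4/5}$ at control order four.

We have not determined the exact optimal constants for individual stage numbers. Our order statements concern smooth semi-discrete problems and give no convergence rate at shocks.

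## A Proof of Lemma 4.4

Let $\omega$ and $\omega'$ be independent copies of the path. Primed random variables refer to $\omega'$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

*Step 1: a variance formula.* The common nodes of $\omega$ and $\omega'$ cut the pair into *loops*. Each loop consists of two arcs with the same end nodes and no common interior stage. A common edge counts as a loop with two equal arcs. By (5), exchanging the arcs of one loop preserves the probability of the pair. It also preserves the common nodes.

Let $g_e\ge0$ and $\Gamma=\sum_{e\in\omega}g_e$. Split $\Gamma-\Gamma'$ into the contributions of the loops. An exchange reverses the sign of one contribution, so the mixed terms in $\operatorname{Var}\Gamma=\frac12\mathbb E(\Gamma-\Gamma')^2$ cancel. Hence

$$\operatorname{Var}\Gamma=\sum_ew_eg_e^2+S(g)-R(g).\tag{16}$$

Here $S(g)$ is the expected sum of $g_eg_{\tilde e}$ over ordered pairs of distinct edges of $\omega$ in the same loop. Similarly, $R(g)$ is the expected sum over $e\in\omega$ and $\tilde e\in\omega'$ in the same loop. Both are non-negative and increasing in $g$.

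*Step 2: loops cost stages.* Let $M_n$ be the sum of the first $n$ jumps, stopped at the end of the path. Put $\xi=\max_n|M_n|$ and $\Xi=\max(\xi,\xi')$. By Lemma 4.1(a), $(M_n)_{n\ge1}$ is a martingale. Doob's inequality gives

$$\mathbb E\xi^2\le4(r+1)\le4s.\tag{17}$$

The *span* of a loop is the half-open interval from the smallest to the largest of the points $t_e,t'_e$ of its edges. We claim that every interval $J$ contained in a span satisfies

$$\int_J(\nu-1)\ge|J|-12\Xi-4.\tag{18}$$

The $n$th edge of $\omega$ leads from $n-1+M_{n-1}$ to $n-1+M_n$. Its $n$th stage has the interval $[n-1,n)+M_n$. Suppose that the arc in $\omega$ consists of the edges $a+1,\dots,b+1$, so that its interior stages have numbers $a+1,\dots,b$. Define $a',b'$ likewise. The arcs have the same end nodes, so $|a-a'|\le2\Xi$ and $|b-b'|\le2\Xi$. Thus the span lies in $[a-3\Xi,b+3\Xi]$.

Shorten $J$ by $3\Xi$ at each end. The remainder contains at least $|J|-6\Xi-2$ intervals $[n-1,n)$ with integer $n$. Each of these corresponds to an interior stage of the arc whose stage interval lies in $J$. The other arc supplies at least $|J|-6\Xi-2$ further stages. This proves (18).

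*Step 3: a first bound.* Introduce the random measure

$$\mathcal Q(dt)=\sum_{e\in\omega}|\eta_e|\mathbf 1_{I_e}(t)\,dt.$$

Its total mass is $Q$. Since $\mu_0=1$, its mean is Lebesgue measure on $\Omega$. For measurable $\psi:\Omega\to[0,1]$ put

$$g_e^\psi=|\eta_e|\int_{I_e}\psi,\qquad Q_\psi=\int\psi\,d\mathcal Q,\qquad S_\psi=S(g^\psi),\qquad R_\psi=R(g^\psi).$$

Then $\sum_ew_e(g_e^\psi)^2\le\int\psi^2\mu_2$, with equality for $\psi=1$. Lemma 4.2 and (16) give

$$\int\mu_2+3S_1\le3R_1.\tag{19}$$

Let $\Lambda$ be the random set of pairs $(t,t')$ that lie in the span of one loop. Then

$$R_1-R_\psi\le\mathbb E\iint_\Lambda\big(1-\psi(t)\psi(t')\big)\,\mathcal Q(dt)\,\mathcal Q'(dt').\tag{20}$$

First consider the pairs with $|t-t'|\le24\Xi+8$. Use the symmetry of $\omega$ and $\omega'$ to replace $\Xi$ by $\xi$ at the cost of a factor two, and average over $\omega'$. By (17) and Lemma 4.2, these pairs contribute at most

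$$4\,\mathbb E[Q(24\xi+8)]=O(s^{3/2})=o(\Delta^2).$$

By (18), all other pairs in $\Lambda$ belong to $U_0\times U_0$. Here $U_0$ is the union of all non-degenerate intervals $J\subset\Omega$ with $\int_J(\nu-1)\ge|J|/2$. Every finite family of intervals has a subfamily with the same union that covers no point more than twice. With (8) and inner regularity, this gives $|U_0|\le4\delta$.

Taking $\psi=0$ in (20) now shows that $R_1=O(\Delta^2)$. By (19) and (16),

$$\int\mu_2=O(\Delta^2),\qquad\operatorname{Var}Q_\psi\le\int\mu_2+S_1=O(\Delta^2)\tag{21}$$

uniformly in $\psi$. In particular, $\|Q_\psi\|_2=O(\Delta)$ whenever $\int\psi=O(\Delta)$.

*Step 4: proof of (12) and (13).* Consider all pairs of paths with positive probability and $\Xi\le s^{3/5}$. Let $U$ be the union of all their spans of length at least $s^{3/4}$. For large $s$, (18) gives $U\subset U_0$.

Pass to a subfamily of these spans with the same union and overlap at most two. It has at most $8\delta s^{-3/4}=O(s^{1/20})$ members. So $U$ is a disjoint union of $O(s^{1/20})$ intervals, each contained in one such span. Summing (18) proves (12), with error $O(s^{13/20})$.

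Define

$$\psi(t)=\big(1-s^{-2/3}\operatorname{dist}(t,U)\big)_+,\qquad v=\operatorname{Var}Q_\psi,$$

with $\psi=0$ if $U$ is empty. Then $\{\psi>0\}$ consists of $O(s^{1/20})$ intervals, and its measure is $|U|+O(s^{43/60})=|U|+o(\Delta)$.

For this $\psi$ we estimate the part of (20) in $U_0\times U_0$ in three cases.

- The pairs with $|t-t'|<s^{3/4}$ contribute at most $2s^{3/4}|U_0|=o(\Delta^2)$.
- If $|t-t'|\ge s^{3/4}$ and $\Xi\le s^{3/5}$, then $t,t'\in U$ and the integrand vanishes.
- The event $\Xi>s^{3/5}$ contributes at most $\|\mathcal Q(U_0)\|_2^2\,\mathbb P(\Xi>s^{3/5})^{1/2}$. This is $o(\Delta^2)$ by (17) and (21).

Thus $R_1\le R_\psi+o(\Delta^2)$. By independence, $R_\psi\le(\int\psi)^2=|U|^2+o(\Delta^2)$. From (16), $S_\psi\le S_1$ and (19) we conclude that

$$v+\int(1-\psi^2)\mu_2\le\int\mu_2+S_\psi-R_\psi\le3R_1-R_\psi\le2|U|^2+o(\Delta^2).$$

This is (13).

*Step 5: proof of (14).* The function $\psi$ has Lipschitz constant $L=s^{-2/3}$. Let $X=\sum_{e\in\omega}\psi(t_e)\eta_e$. By (9), $\mathbb EX=\psi(0)$. The outgoing balance in Lemma 4.1(a) removes the mixed terms of $X^2$, so

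$$\mathbb EX^2=\sum_ew_e\psi(t_e)^2\eta_e^2\le\int\psi^2+2L\sum_ew_e|\eta_e|^3=|U|+o(\Delta).$$

Here we used $\sum_ew_e|\eta_e|^3\le\big((r+1)\int\mu_2\big)^{1/2}=O(s^{1/2}\Delta)$.

Now expand $XQ_\psi=\sum_{e,\tilde e\in\omega}\psi(t_e)\eta_e\,g^\psi_{\tilde e}$ and take expectations.

- The terms with $e$ after $\tilde e$ contribute zero, by the outgoing balance.
- In the terms with $e$ before $\tilde e$, the incoming balance allows us to replace $\psi(t_e)$ by $\psi(t_e)-\psi(t'_e)$. Their contribution is therefore at most $L\,\mathbb E[QQ_\psi]=O(s^{1/3}\Delta)$ in modulus.
- The terms with $e=\tilde e$ contribute $\int\psi^2\mu_1$, up to an error of at most $L\int\mu_2=O(s^{14/15})$.

Both errors are $o(\Delta^{3/2})$, and so is $\mathbb EX\,\mathbb EQ_\psi=O(\Delta)$. Hence

$$\operatorname{Cov}(X,Q_\psi)=\int\psi^2\mu_1+o(\Delta^{3/2}).$$

The Cauchy–Schwarz inequality and $v=O(\Delta^2)$ give (14). □
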